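\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Clique Numbers and Correlated Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlations in a stopping problem can be described by a graph in which non-adjacent values are pairwise independent, while adjacent values may depend on each other arbitrarily. The known guarantees for selecting one value in this model are inversely proportional to the chromatic number. We ask which parameter of a given graph really determines the loss, and show that for the prophet objective it is the clique number~$\omega$. On every graph, the worst-case ratio of the expected maximum to the optimal online reward lies between $\omega$ and $\omega+\ln\omega+1+1/(2\omega)$. In particular, triangle-free graphs admit a competitive ratio above $1/4$, whatever their chromatic number. The algorithm needs only the graph, its clique number, and the marginal distributions.

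The first three terms of the upper bound are exact: the worst ratio over all graphs with clique number at most $\omega$ is $\omega+\ln\omega+1+o(1)$ as $\omega\to\infty$. For the secretary objective of stopping at the maximum, the answer has a different order. The optimal worst-case success probability over the same graphs is $\Theta(1/\omega^2)$, and the hard instances come from symplectic spaces over $\F_2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prophet inequality compares a decision maker, who inspects non-negative random values $Y_1,\dots,Y_n$ in order and may keep one of them on the spot, with a prophet, who collects $M=\max_i Y_i$. For independent values with known distributions, the decision maker can secure half of $\E[M]$, and no larger fraction is possible in general~\cite{KS78,SC84}. Under arbitrary dependence the fraction drops to $1/n$~\cite{HK92}. Many applications lie in between: two bidders who share a supplier may have closely related values, while most pairs of bidders have nothing to do with each other.

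Correa, Fichtl, Jlibene, Laraki, Livanos, Schewior, and Verdugo~\cite[Section~5]{CFJ26} capture such situations by the \emph{independence graph}, which joins two variables when they are not independent. They color the graph, choose a color class at random, and run an algorithm for pairwise independent values on that class. Their guarantees are $1/(3\chi)$ for the prophet objective and $1/(4\chi)$ for the probability of selecting the maximum, where $\chi$ is the chromatic number. Complete graphs show that no better order is possible as a function of $\chi$. This leaves open what happens on any other graph. For instance, there are triangle-free graphs of arbitrarily large chromatic number~\cite{Myc55}. Can dependence along such a graph defeat every online algorithm? More generally, \emph{which parameter of the graph determines the cost of deciding online?}

To state the question precisely, let $G$ be a graph on $[n]$. A \emph{$G$-instance} is a vector $(Y_1,\dots,Y_n)$ of non-negative random variables with $0<\E[M]<\infty$ such that $Y_i$ and $Y_j$ are independent whenever $i\ne j$ are non-adjacent. Nothing is assumed about three or more variables. The joint distribution is known and the values arrive in the order $1,\dots,n$. A stopping rule $\tau$ may be randomized, and it earns zero if it never stops. Define
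\[
\rho(G)=\sup_{G\text{-instances}}\ \frac{\E[M]}{\sup_\tau \E[Y_\tau]},
\qquad
\pi(G)=\inf_{G\text{-instances}}\ \sup_\tau\ \Pr[Y_\tau=M].
\]
Thus $1/\rho(G)$ is the optimal competitive ratio on $G$ for the prophet objective, and $\pi(G)$ is the optimal guarantee for the secretary objective. We write $\omega(G)$ for the clique number. We let $\rho_\omega$ be the supremum of $\rho(G)$, and $\pi_\omega$ the infimum of $\pi(G)$, over all finite graphs with $\omega(G)\le\omega$.

\subsection{Our Results and Techniques}

\paragraph{The clique number governs the prophet objective.}
We prove that every graph $G$ with clique number $\omega$ satisfies
\begin{equation}\label{eq:main}
\omega\ \le\ \rho(G)\ \le\ \omega+\ln\omega+1+\frac1{2\omega}.
\end{equation}
The left inequality comes from placing the classical hard instance on a largest clique. The right one (Theorem~\ref{thm:upper}) says that the rest of the graph, however complicated, adds only a lower-order term. Triangle-free graphs therefore admit a constant competitive ratio. On almost all graphs with $n$ vertices, the guarantee improves from order $(\log n)/n$ to the optimal order $1/\log n$.

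Instead of committing to an independent set in advance, our algorithm grows a clique online. It sets a threshold, and calls a value above the threshold a \emph{candidate} if it is adjacent to all earlier values above the threshold. A value can be disqualified only by a non-neighbor, and pairwise independence controls that risk. On the other hand, there are never more than $\omega$ candidates, so we can guess which one to accept. Mixing this rule with a random single threshold gives~\eqref{eq:main}.

\paragraph{The logarithmic term is necessary.}
We also show that $\rho(G)\le\chi(G)+2$, so the logarithm in~\eqref{eq:main} is absent whenever $\chi(G)=\omega(G)$. One might suspect that it is an artifact of the analysis. In Theorem~\ref{thm:lower} we construct graphs on which both the logarithm and the additive constant appear. Consequently,
\[
\rho_\omega=\omega+\ln\omega+1+O\!\left(\frac{\ln^2\omega}{\omega}\right)\qquad\text{as }\omega\to\infty .
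\]
We start from a fully dependent sequence of $2\omega$ values and spread each of them over many variables, only one of which is non-zero. The stopping problem becomes no easier. However, we can correlate the positions of the non-zero variables so that most pairs become independent and no clique of size $\omega+1$ remains.

\paragraph{A quadratic loss for the secretary objective.}
The two objectives have the same order on complete graphs, and in the bounds of~\cite{CFJ26}. In terms of the clique number they separate. Theorems~\ref{thm:sec-alg} and~\ref{thm:sec-hard} give
\[
\frac{4}{27\omega^2}\ \le\ \pi_\omega\ \le\ \frac{2+o(1)}{\omega^2}.
\]
The algorithm rests on Tur\'an's theorem and a second-moment bound. The hard instance fits a fully dependent sequence of length about $\omega^2/2$ into a graph with clique number at most $\omega$. Its variables are indexed by vectors over $\F_2$, and its cliques are bounded by a rank argument.

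\subsection{Further Related Work}

The case $\omega=1$ is that of pairwise independent values. Caragiannis, Gravin, Lu, and Wang~\cite{CGLW21} obtained the competitive ratio $\sqrt2-1$, and matroid versions are studied in~\cite{DKP24,GHKL24}. The union bound conditioned on a single variable, which we use in Lemma~\ref{lem:clique}, is standard in these works. Abdallah and Wajc~\cite{AW26} recently placed the optimal ratio between $0.439$ and $525/1109\approx0.473$, using a random single threshold for the positive result. Together with the coloring reduction of~\cite{CFJ26}, this gives $0.439/\chi$, the best earlier guarantee for general graphs that we know. For $\omega=1$ our algorithm is also a random single threshold and recovers their $0.439$. Our contribution concerns $\omega\ge2$.

The martingale instances behind our constructions go back to Hill and Kertz~\cite{HK83,HK92}, as does the logarithmic prophet inequality for bounded, arbitrarily dependent values. AmaniHamedani et al.~\cite{AAI26} mix a baseline algorithm with a random cutoff, in a similar spirit to our Section~\ref{sec:clique}, in order to approximate the optimal online policy.

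Other work restricts the form or strength of the dependence, through linear correlations~\cite{ISW20} or Markov random fields~\cite{CO21,LPS24}. In our model the dependence along edges is unrestricted. Splitting a dependency graph into independent sets is also a standard route to concentration inequalities~\cite{Jan04}. There, each variable is usually required to be independent of its non-neighbors jointly. Both inequalities in~\eqref{eq:main} hold under that requirement too, but for the instances of Theorems~\ref{thm:lower} and~\ref{thm:sec-hard} we prove only pairwise independence.

\section{The Clique Rule}\label{sec:clique}

This section proves the upper bound in~\eqref{eq:main}. For an integer $\omega\ge1$, let
\[
\Gamma_\omega=1+\ln\omega+\max_{0\le\sigma\le1}\Big\{\omega\sqrt{1-\sigma^2}+\ln(1+\sigma)\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $\omega(G)\le\omega$. Every $G$-instance admits a stopping rule $\tau$ with $\E[Y_\tau]\ge\E[M]/\Gamma_\omega$. The rule depends only on $G$, $\omega$, and the marginal distributions. Moreover,
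\[
\Gamma_\omega\le 1+\ln\omega+\sqrt{\omega^2+1}\le\omega+\ln\omega+1+\frac1{2\omega}.
\]
\end{theorem}

For example, $\Gamma_1\approx2.2735$ and $\Gamma_2\le1+\ln2+\sqrt5<3.93$.

We first fix some notation. Given a threshold $T\ge0$ and a number $q\in[0,1]$, call $i$ \emph{active} if $Y_i>T$, or if $Y_i=T$ and a private coin of bias $q$ shows heads. The coins are independent of each other and of the values. Let $a_i$ indicate that $i$ is active, and put
\[
p_i=\E[a_i],\qquad x=\sum_{i=1}^np_i,\qquad u_i=\E[(Y_i-T)^+],\qquad U=\sum_{i=1}^nu_i .
\]
Then $\E[Y_ia_i]=Tp_i+u_i$. If $i\ne j$ are non-adjacent, the pairs $(Y_i,a_i)$ and $(Y_j,a_j)$ are independent.

In this section we choose $T>0$ and $q$ so that
\begin{equation}\label{eq:balance}
\sum_{i=1}^n\E[Y_ia_i]=T,\qquad\text{that is,}\qquad U=(1-x)T .
\end{equation}
To see that this is possible, consider $g(t)=\sum_i\E[Y_i\one\{Y_i>t\}]$. This function is finite, non-increasing and right-continuous, and $g(0)>0$. Hence $T=\inf\{t\ge0:g(t)\le t\}$ is positive and satisfies $g(T)\le T\le g(T-)$. As $q$ goes from $0$ to $1$, the sum in~\eqref{eq:balance} moves continuously from $g(T)$ to $g(T-)$, so some $q$ works. Note that~\eqref{eq:balance} implies $x\le1$ and $U\le T$.

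\begin{definition}
An index is a \emph{candidate} if it is active and adjacent to every earlier active index. The \emph{clique rule} draws $J$ uniformly from $[\omega]$ and accepts the $J$-th candidate, if there is one.
\end{definition}

\begin{lemma}\label{lem:clique}
If $\omega(G)\le\omega$, the expected reward of the clique rule is at least $W=(T^2+U^2)/(2\omega T)$. Furthermore, there is $\sigma\in[0,1]$ such that
\begin{equation}\label{eq:circle}
T=\omega W(1+\sigma)\qquad\text{and}\qquad U=\omega W\sqrt{1-\sigma^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_i$ indicate that $i$ is a candidate. The candidates form a clique, so there are at most $\omega$ of them, and the expected reward is exactly $\frac1\omega\sum_i\E[Y_ic_i]$. Let $B_i$ be the set of non-neighbors of $i$ that arrive before $i$. In every realization, $c_i\ge a_i\big(1-\sum_{j\in B_i}a_j\big)$. Multiplying by $Y_i$ and using pairwise independence, we get
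\[
\E[Y_ic_i]\ge(Tp_i+u_i)\Big(1-\sum_{j\in B_i}p_j\Big)\ge(Tp_i+u_i)\Big(1-\sum_{j<i}p_j\Big).
\]
We sum over $i$, and use $\sum_{j<i}p_ip_j\le x^2/2$ (summing over all pairs) and then~\eqref{eq:balance}:
\[
\sum_{i=1}^n\E[Y_ic_i]\ge T\Big(x-\frac{x^2}2\Big)+(1-x)U
=\frac T2\Big(1-\frac{U^2}{T^2}\Big)+\frac{U^2}T=\omega W .
\]
The definition of $W$ can be rewritten as $(T-\omega W)^2+U^2=(\omega W)^2$. Since $U\le T$, it also gives $\omega W\le T$. These two facts yield~\eqref{eq:circle}.
\end{proof}

The clique rule pays for the part of $M$ above $T$ and the part below $W$. For the range in between we use plain thresholds, whose analysis needs no independence.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:circle} we have $0<W\le T$. Set $\Lambda=1+U/W+\ln(T/W)$. With probability $(1+U/W)/\Lambda$, run the clique rule. Otherwise, draw $t\in[W,T]$ with density proportional to $1/t$ and accept the first value that is at least $t$. The threshold $t$ earns at least $t\Pr[M\ge t]$ in expectation. Therefore
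\[
\Lambda\,\E[Y_\tau]\ \ge\ W+U+\int_W^T\Pr[M\ge t]\,dt\ \ge\ \int_0^\infty\Pr[M\ge t]\,dt=\E[M],
\]
where we used $\int_T^\infty\Pr[M\ge t]\,dt=\E[(M-T)^+]\le U$. By~\eqref{eq:circle},
\[
\Lambda=1+\omega\sqrt{1-\sigma^2}+\ln\omega+\ln(1+\sigma)\le\Gamma_\omega .
\]
The parameters $T,q,U,W$ are determined by $\omega$ and the marginals. Finally, $\ln(1+\sigma)\le\sigma$, and the Cauchy--Schwarz inequality gives $\omega\sqrt{1-\sigma^2}+\sigma\le\sqrt{\omega^2+1}\le\omega+1/(2\omega)$.
\end{proof}

When the chromatic number is close to the clique number, the logarithm can be avoided.

\begin{proposition}\label{prop:chromatic}
Every graph $G$ satisfies $\rho(G)\le\chi(G)+2$.
\end{proposition}

\begin{proof}
Fix a $G$-instance and a coloring with $\chi(G)$ colors, and let $V=\sup_\tau\E[Y_\tau]$. Discard the classes whose values are all almost surely zero. Apply Lemma~\ref{lem:clique} with $\omega=1$ to each remaining class $C$, and call the resulting parameters $T_C,U_C,W_C$. Then $W_C\le V$, so~\eqref{eq:circle} gives $T_C\le2V$ and $U_C\le V$. Hence $M\le2V+\sum_C\sum_{i\in C}(Y_i-T_C)^+$, and taking expectations proves the claim.
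\end{proof}

\section{Ladder Instances}\label{sec:ladders}

All of our impossibility results use the same kind of instance. The values increase until a random time, after which they are zero, and the past gives no warning of that time. Each value is spread over a layer of variables, and a random label says which variable carries it.

\begin{definition}\label{def:ladder}
Fix $1=r_0\ge\dots\ge r_{s-1}>r_s=0$ and $0<y_0<\dots<y_{s-1}$. Let $K\in\{0,\dots,s-1\}$ satisfy $\Pr[K\ge k]=r_k$. Let $(v_0,\dots,v_{s-1})$ be a finitely supported random vector of \emph{labels}, independent of $K$. The associated \emph{ladder} has a vertex $(k,u)$ for every $k$ and every $u$ in the support of $v_k$, with value
\[
Y_{k,u}=y_k\,\one\{K\ge k,\ v_k=u\}.
\]
The vertices with first coordinate $k$ form \emph{layer} $k$. Layers arrive in increasing order, with any fixed order inside each layer.
\end{definition}

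The maximum of a ladder is $y_K$, so $\E[M]=\sum_k(r_k-r_{k+1})y_k$. The labels are of no help to the decision maker.

\begin{lemma}\label{lem:ladder}
On a ladder, every stopping rule satisfies $\E[Y_\tau]\le\max_kr_ky_k$ and $\Pr[Y_\tau=M]\le\max_k(r_k-r_{k+1})$.
\end{lemma}

\begin{proof}
Condition on the labels and on the randomness of the rule, which leaves the law of $K$ unchanged. Call the sequence obtained for $K=s-1$ the full sequence. The actual sequence agrees with it through layer $K$ and is zero afterwards. If the rule never stops on the full sequence, it earns zero for every $K$. Otherwise, let $k$ be the layer where it stops on the full sequence. It then earns at most $y_k$ if $K\ge k$, and zero if $K<k$. So its expected reward is at most $r_ky_k$, and it can obtain $y_K$ only if $K=k$.
\end{proof}

With constant labels, each layer is a single variable and we recover the classical examples.

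\begin{corollary}\label{cor:trivial}
Every graph $G$ satisfies $\rho(G)\ge\omega(G)$ and $\pi(G)\le1/\omega(G)$.
\end{corollary}

\begin{proof}
Place a ladder with $s=\omega(G)$ and constant labels on a largest clique, and set all other values to zero. This is a $G$-instance. For $r_k=\eps^k$ and $y_k=\eps^{-k}$, we have $\E[Y_\tau]\le1$ and $\E[M]=(s-1)(1-\eps)+1$, which tends to $s$ as $\eps\to0$. For uniform $K$, the success probability is at most $1/s$.
\end{proof}

To go further we need ladders with more than $\omega(G)$ layers. One obstacle is that two variables in the same layer are never positive together, and are therefore dependent. The next lemma removes such dependence by changing the instance on a rare event.

\begin{lemma}\label{lem:repair}
Consider a ladder with law $P$, and let $\eta\in(0,1)$ satisfy $\Pr[v_k=u]\le\eta$ for all $k$ and $u$. Partition the layers into groups. Let $G$ be a graph on the vertices of the ladder such that any two distinct non-adjacent vertices $(k,u)$ and $(\ell,u')$, with $k\le\ell$, satisfy one of the following:
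\begin{enumerate}[label=\normalfont(\alph*),itemsep=0pt]
\item they lie in the same group, and $\Pr[v_k=u,\,v_\ell=u']=0$;
\item they lie in different groups, and $\Pr[v_k=u,\,v_\ell=u']=r_k\Pr[v_k=u]\Pr[v_\ell=u']$.
\end{enumerate}
Then there is a law $Q$, with the same marginals as $P$, such that $(1-\eta)P+\eta Q$ is a $G$-instance.
\end{lemma}

\begin{proof}
For a vertex $i=(k,u)$, let $p_i=r_k\Pr[v_k=u]\le\eta$ be the probability under $P$ that its value is positive. Under $Q$, switch on each group independently with probability $\eta$. Each vertex $i=(k,u)$ of a group that is switched on independently takes the value $y_k$ with probability $p_i/\eta$. All other values are zero. The marginals of $Q$ agree with those of $P$.

Each variable takes two values, so it suffices to show that two non-adjacent vertices $i,j$ are both positive with probability $p_ip_j$ under the mixture. In case~(a), this probability is $0$ under $P$ and $p_ip_j/\eta$ under $Q$. In case~(b), it is $r_\ell\Pr[v_k=u,\,v_\ell=u']=p_ip_j$ under $P$, and also $p_ip_j$ under $Q$. In both cases the mixture gives $p_ip_j$.
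\end{proof}

\section{A Matching Instance for the Prophet Objective}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight up to an additive error that vanishes as $\omega$ grows.

\begin{theorem}\label{thm:lower}
For every $\omega\ge2$,
\[
\rho_\omega\ \ge\ \omega+1+(\omega-1)\big(1-\omega^{-1/(\omega-1)}\big)\ \ge\ \omega+\ln\omega+1-\frac{\ln^2\omega}{2(\omega-1)} .
\]
\end{theorem}

The idea is as follows. We use a ladder that ends with $\omega$ \emph{late} layers, each worth about $1$ to the prophet. Before them we insert \emph{early} layers, which must not enlarge any clique. Given a late label, condition~(b) allows the vertex chosen in an early layer $k$ to be a non-neighbor with probability about $r_k$. If $r_k\ge1/\omega$, this is enough for that vertex to always miss one of the $\omega$ chosen late vertices. Different early layers will miss different late vertices, so a clique loses a late vertex for each early vertex it contains. The layers with $r_k$ between $1$ and $1/\omega$ give the prophet about $1+\ln\omega$ more.

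\paragraph{The ladder.}
Write $m=\omega$. Fix a prime $N>m$ and $\eps\in(0,1)$, and define $\lambda\in(0,1)$ by $\lambda^{m-1}=N/((N-1)m)$. There are $s=2m$ layers, with
\[
r_k=\lambda^k\quad(0\le k\le m-1),\qquad r_{m-1+j}=\lambda^{m-1}\eps^j\quad(j\in[m]),\qquad y_k=1/r_k\quad(0\le k<s).
\]
Layers $1,\dots,m-1$ are early, and layer $m-1+j$ is the $j$-th late layer. For $k\in[m-1]$, put $\theta_k=r_k(N-1)/N$. Then $1/m\le\theta_k<1$.

\paragraph{The labels.}
Choose independently and uniformly the labels $v_0,\dots,v_{m-1}\in\F_N$, an element $w\in\F_N\setminus\{0\}$, and an injection $\phi\colon[m-1]\to[m]$. For each $k\in[m-1]$, toss a further independent coin and set $F_k=[m]$ with probability $(m\theta_k-1)/(m-1)$, and $F_k=\{\phi(k)\}$ otherwise. Thus
\begin{equation}\label{eq:F}
\phi(k)\in F_k\quad\text{always},\qquad\text{and}\qquad\Pr[j\in F_k]=\theta_k\quad\text{for every }j\in[m].
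\end{equation}
Let $e=(v_1,\dots,v_{m-1},w,\phi,F_1,\dots,F_{m-1})$, and let $\calE$ be the finite support of $e$. The $j$-th late layer receives a corrupted copy $b^j(e)\in\F_N^{m-1}$ of the early labels:
\begin{equation}\label{eq:copy}
b^j_k(e)=v_k+j\,w\,\one\{j\in F_k\},\qquad k\in[m-1].
\end{equation}
To prevent accidental cliques among late vertices, we attach tags, as in the usual construction of a covering graph. Let $H$ be the vector space over $\F_2$ with a basis $\{f_{e,j}:e\in\calE,\ j\in[m]\}$. Let $h_0\in H$ be uniform and independent of everything else. The label of the $j$-th late layer is
\[
v_{m-1+j}=\big(b^j(e),\ h_0+f_{e,j}\big).
\]
We denote the vertex of this layer with label $(b,h)$ by $(j;b,h)$.

\paragraph{The graph.}
The graph $G$ has no edges inside a layer, and the vertices of layer $0$ are isolated. Its edges are the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
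\item Any two vertices in different early layers are adjacent.
\item An early vertex $(k,u)$ is adjacent to a late vertex $(j;b,h)$ if and only if $u=b_k$.
\item Two vertices in different late layers are adjacent if and only if their labels occur together with positive probability.
\end{enumerate}
The late layers together form one group, and every other layer is a group by itself.

\begin{lemma}\label{lem:prophet-ind}
The ladder and the graph satisfy the hypotheses of Lemma~\ref{lem:repair} with $\eta=1/N$.
\end{lemma}

\begin{proof}
Given $(w,\phi,F_1,\dots,F_{m-1})$, the vector $b^j(e)$ is uniform on $\F_N^{m-1}$. Given $e$, the tag $h_0+f_{e,j}$ is uniform on $H$. Hence each late label is uniform on $\F_N^{m-1}\times H$ and independent of $(w,\phi,F_1,\dots,F_{m-1})$. In particular, no label value in any layer has probability above $1/N$.

Two vertices of the same layer satisfy~(a), and so do two non-adjacent late vertices. A vertex of layer $0$ and a vertex of another layer satisfy~(b), because $r_0=1$ and $v_0$ is independent of the other labels. It remains to consider an early vertex $(k,u)$ and a late vertex $(j;b,h)$ with $u\ne b_k$. Condition on $v_{m-1+j}=(b,h)$. By~\eqref{eq:copy}, we have $v_k=u$ exactly when $j\in F_k$ and $w=(b_k-u)/j$. By~\eqref{eq:F} and the independence just noted, this event has conditional probability
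\[
\frac{\theta_k}{N-1}=\frac{r_k}N=r_k\Pr[v_k=u],
\]
which is~(b).
\end{proof}

\begin{lemma}\label{lem:prophet-clique}
$\omega(G)\le m$.
\end{lemma}

\begin{proof}
A clique has at most one vertex in each layer, and we may assume that it avoids layer $0$. Let $A\subseteq[m-1]$ and $D\subseteq[m]$ index the early and the late layers that it meets. If $|D|\le1$, its size is at most $m$. So suppose that $|D|\ge2$.

If $(j;b,h)$ and $(j';b',h')$ are adjacent, there is $e\in\calE$ with
\[
b=b^j(e),\qquad b'=b^{j'}(e),\qquad h+h'=f_{e,j}+f_{e,j'} .
\]
The last equation determines $e$, which we call the witness of the edge. Consider a triangle in late layers $j,j',j''$, with witnesses $e,e',e''$. Adding the three tag equations gives
\[
(f_{e,j}+f_{e,j'})+(f_{e',j'}+f_{e',j''})+(f_{e'',j''}+f_{e'',j})=0 .
\]
Since $j,j',j''$ are distinct, linear independence forces $e=e'=e''$. Therefore all edges between late vertices of the clique have the same witness $e$, and for each $j\in D$ the vertex in the $j$-th late layer carries the vector $b^j(e)$. Below, $w$, $\phi$ and $F_k$ are the components of this $e$.

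Let $(k,u)$ be an early vertex of the clique. Then $b^j_k(e)=u$ for all $j\in D$. The elements $0,w,2w,\dots,mw$ of $\F_N$ are distinct. So, by~\eqref{eq:copy}, two different indices $j,j'$ have $b^j_k(e)=b^{j'}_k(e)$ only if neither lies in $F_k$. As $|D|\ge2$, it follows that $D\cap F_k=\emptyset$, and in particular $\phi(k)\notin D$. Thus $\phi(A)$ and $D$ are disjoint subsets of $[m]$, and $|A|+|D|\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:repair}, \ref{lem:prophet-ind} and~\ref{lem:prophet-clique}, the mixture $(1-1/N)P+Q/N$ is a $G$-instance for a graph with $\omega(G)\le m$. Any stopping rule earns at most $1$ under $P$, by Lemma~\ref{lem:ladder}. Under $Q$ it earns at most the sum of all the means, which is $\sum_kr_ky_k=2m$. Its expected reward under the mixture is therefore at most $1+2m/N$. The prophet earns at least
\[
\Big(1-\frac1N\Big)\sum_{k=0}^{2m-1}\Big(1-\frac{r_{k+1}}{r_k}\Big)
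=\Big(1-\frac1N\Big)\Big((m-1)(1-\lambda)+m(1-\eps)+1\Big).
\]
Let $\eps\to0$ and $N\to\infty$, so that $\lambda\to m^{-1/(m-1)}$. This proves the first inequality. The second follows from $1-\exp(-z)\ge z-z^2/2$ with $z=(\ln m)/(m-1)$.
\end{proof}

\section{The Secretary Objective}\label{sec:secretary}

Lemma~\ref{lem:clique} uses that the reward for stopping at $i$ is a function of $Y_i$ alone. This fails when the goal is to stop at the maximum, and we show that the loss can then be quadratic in $\omega$.

Our positive result also involves the Lov\'asz number of the complement of $G$, which we denote by $\bar\vartheta(G)$. It is the maximum of $\sum_{i,j}B_{ij}$ over positive semidefinite matrices $B$ of trace $1$ with $B_{ij}=0$ for all distinct non-adjacent $i,j$. It satisfies $\omega(G)\le\bar\vartheta(G)\le\chi(G)$~\cite{Lov79}.

\begin{theorem}\label{thm:sec-alg}
Every graph $G$ satisfies
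\[
\pi(G)\ge\frac{4}{27\min\{\omega(G)^2,\ \bar\vartheta(G)\}} .
\]
\end{theorem}

\begin{theorem}\label{thm:sec-hard}
As $\omega\to\infty$, we have $\pi_\omega\le(2+o(1))/\omega^2$.
\end{theorem}

Together these give $\pi_\omega=\Theta(1/\omega^2)$. In contrast, Theorem~\ref{thm:sec-alg} and Corollary~\ref{cor:trivial} give $\pi(G)=\Theta(1/\omega(G))$ whenever $\bar\vartheta(G)=O(\omega(G))$. So the clique number determines the order of $\rho(G)$ on every graph, but not that of $\pi(G)$.

\subsection{A Second-Moment Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sec-alg}]
Define active indices as in Section~\ref{sec:clique}, without imposing~\eqref{eq:balance}, and let $S=\sum_ia_i$ be their number. For any $x\in(0,n]$, we can choose $T$ and $q$ so that $\E[S]=x$. Whenever $S\ge1$, some active index attains the maximum.

For a real number $L\ge1$, draw $J$ uniformly from $\{1,\dots,\lfloor L\rfloor\}$ and accept the $J$-th active index. Every integer $z\ge0$ satisfies $\one\{1\le z\le L\}\ge4z(L-z)/L^2$. Hence
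\begin{equation}\label{eq:moment}
\Pr[Y_\tau=M]\ \ge\ \frac{\Pr[1\le S\le L]}{L}\ \ge\ \frac{4\,(Lx-\E[S^2])}{L^3}.
\end{equation}
We bound $\E[S^2]$ in two ways.

Let $\omega=\omega(G)$. By Tur\'an's theorem~\cite{Tur41}, any $z$ vertices of $G$ span at most $(1-1/\omega)z^2/2$ edges. So there are at least $S^2/\omega-S$ ordered pairs of distinct non-adjacent active indices. By pairwise independence, the expected number of these pairs is at most $x^2$. Thus $\E[S^2]\le\omega(x+x^2)$. With $x=1$ and $L=3\omega$, inequality~\eqref{eq:moment} gives $4/(27\omega^2)$.

Next let $\bar\vartheta=\bar\vartheta(G)\le n$. The covariance matrix of $(a_1,\dots,a_n)$ is positive semidefinite, vanishes on distinct non-adjacent pairs, and has trace at most $x$. The sum of its entries is the variance of $S$, so $\E[S^2]\le x^2+\bar\vartheta x$. With $x=\bar\vartheta$ and $L=3\bar\vartheta$, inequality~\eqref{eq:moment} gives $4/(27\bar\vartheta)$.
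\end{proof}

\subsection{A Hard Instance from Symplectic Spaces}

By Theorem~\ref{thm:sec-alg}, a hard graph must have $\bar\vartheta(G)$ far above $\omega(G)$. Rank bounds over finite fields, and symplectic graphs in particular, are a classical source of such gaps~\cite{Hae79,Pee96}. Our task is to put labels on such a graph that satisfy condition~(b) exactly. Roughly, we color about $m^2/2$ layers with $m$ colors. Layers of different colors receive adjacent labels, and two layers of the same color receive a uniformly random non-adjacent pair. Random colors agree with probability $1/m$, which condition~(b) allows as long as $r_k$ is at least about $2/m$. For uniform $K$, at most $m$ layers fall below this level, and we can afford to give them distinct colors.

\paragraph{The space.}
Fix an odd $m\ge3$, and let $s=\binom m2$ and $d=\lceil\log_2s\rceil$. Let $\calX_1$ be the space of even-weight vectors in $\F_2^m$, with the dot product. This form is alternating, and it is non-degenerate because $m$ is odd. For $c\in[m]$, let $\gamma_c\in\calX_1$ have a zero in coordinate $c$ and ones elsewhere. Then $\gamma_c\ne0$, and $\langle\gamma_c,\gamma_{c'}\rangle=1$ if and only if $c\ne c'$.

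Let $\calX_2=\F_2^{2d}$ carry the standard symplectic form. The form vanishes on a subspace of dimension $d$, in which we pick distinct vectors $z_0,\dots,z_{s-1}$. Let $\calX$ be the orthogonal direct sum of $\calX_1$ and $\calX_2$. It has $N=2^{m-1+2d}-1$ non-zero vectors, and $N\ge4s^2-1>m$.

We use Witt's theorem~\cite{Tay92}: in a finite-dimensional space with a non-degenerate alternating form, every form-preserving linear bijection between two subspaces extends to an isometry of the whole space. Over $\F_2$, two distinct non-zero vectors are linearly independent. So the isometry group of $\calX$ is transitive on non-zero vectors, and on ordered pairs of distinct orthogonal non-zero vectors.

\paragraph{The graph.}
The vertices of $G$ are the pairs $(k,u)$ with $0\le k<s$ and $u\in\calX\setminus\{0\}$. Two vertices $(k,u)$ and $(\ell,u')$ are adjacent if and only if $k\ne\ell$ and $\langle u,u'\rangle=1$. The following bound is standard.

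\begin{lemma}\label{lem:sec-clique}
$\omega(G)\le m+2d$.
\end{lemma}

\begin{proof}
The Gram matrix of the vectors in a clique of size $t$ has zeros on the diagonal and ones elsewhere. It differs from the identity by a matrix of rank one, so its rank is at least $t-1$. Its rank is also at most $\dim\calX=m-1+2d$.
\end{proof}

\paragraph{The ladder and its labels.}
Take $r_k=(s-k)/s$ and $y_k=k+1$, so that $K$ is uniform. Put
\[
\mu=\frac{2N}{(N-1)m}<1 .
\]
Draw independently a uniform $\xi\in[0,1)$, a uniform isometry $\Phi$ of $\calX$, and a bit $\zeta$ with $\Pr[\zeta=0]=2/(N-1)$. Call layer $k$
\[
\text{\emph{free} if }\ \xi<\frac{r_k-\mu}{1-\mu},\qquad
\text{\emph{rigid} if }\ \xi\ge\frac{r_k}{\mu},\qquad
\text{and \emph{loose} otherwise.}
\]
A free layer has $r_k>\mu$ and a rigid layer has $r_k<\mu$, so no layer is both. The free layers form an initial segment, and the rigid layers form a final segment.

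A free layer receives an independent uniform label in $\calX\setminus\{0\}$. A loose layer receives an independent uniform color $c_k\in[m]$. A rigid layer receives the color $c_k=s-k$. This lies in $[m]$, because $r_k<\mu$ implies $s-k<s\mu=(m-1)N/(N-1)\le m$. The label of a loose or rigid layer is
\[
v_k=\Phi(\gamma_{c_k}+\zeta z_k).
\]

\begin{lemma}\label{lem:sec-ind}
With each layer as a group by itself, this ladder and $G$ satisfy the hypotheses of Lemma~\ref{lem:repair} with $\eta=1/N$.
\end{lemma}

\begin{proof}
By transitivity, each label is uniform on $\calX\setminus\{0\}$, even given $\xi$. Two vertices of the same layer satisfy~(a). Now fix $k<\ell$ and non-zero vectors $u,u'$ with $\langle u,u'\rangle=0$, possibly equal. We must show that
\begin{equation}\label{eq:goal}
\Pr[v_k=u,\ v_\ell=u']=r_k/N^2 .
\end{equation}

First condition on $\xi$ and on the colors, and suppose that neither layer is free. If $c_k\ne c_\ell$, then $\langle v_k,v_\ell\rangle=1$, so the event in~\eqref{eq:goal} is impossible. If $c_k=c_\ell$, then $(v_k,v_\ell)$ is a uniform pair of equal non-zero vectors when $\zeta=0$, and a uniform pair of distinct orthogonal non-zero vectors when $\zeta=1$. There are $N(N-1)/2$ ordered pairs of orthogonal non-zero vectors, and the equal pairs make up a fraction $2/(N-1)=\Pr[\zeta=0]$ of them. So if $c_k=c_\ell$, the event has probability exactly $2/(N(N-1))$.

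Now condition on $\xi$ only. There are three cases.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Layer $k$ is free. Then $v_k$ and $v_\ell$ are independent and uniform, and the probability is $1/N^2$.
\item Layer $k$ is loose. Then layer $\ell$ is not free, and the two colors agree with probability $1/m$. The probability is $2/(mN(N-1))=\mu/N^2$.
\item Layer $k$ is rigid. Then so is layer $\ell$, the colors differ, and the probability is $0$.
\end{enumerate}
If $r_k\ge\mu$, layer $k$ is never rigid, and $N^2$ times the probability in~\eqref{eq:goal} equals
\[
\frac{r_k-\mu}{1-\mu}+\frac{1-r_k}{1-\mu}\cdot\mu=r_k .
\]
If $r_k<\mu$, layer $k$ is never free, and the same quantity equals $(r_k/\mu)\cdot\mu=r_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sec-hard}]
By Lemmas~\ref{lem:repair} and~\ref{lem:sec-ind}, the mixture $(1-1/N)P+Q/N$ is a $G$-instance. By Lemma~\ref{lem:ladder}, every stopping rule succeeds on it with probability at most
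\[
\frac1s+\frac1N\le\frac1s+\frac1{4s^2-1}=\frac{2+o(1)}{m^2}.
\]
Given a large $\omega$, choose the largest odd $m$ with $m+2\lceil\log_2\binom m2\rceil\le\omega$. Then $\omega(G)\le\omega$ by Lemma~\ref{lem:sec-clique}, and $m=\omega-O(\log\omega)$. The theorem follows.
\end{proof}

\section{Discussion}

For the prophet objective, a largest clique accounts for the whole cost of dependence, up to an additive logarithmic term whose worst case we determined. For the secretary objective, the rest of the graph can cost another factor of order $\omega$, and no more.

Our bounds do not give the exact value of $\rho_\omega$ for any fixed $\omega$. For triangle-free graphs they give $3.5\le\rho_2<3.93$. The leading constant of $\pi_\omega$ also remains open, between $4/27$ and $2$, and we do not know a graph parameter that gives the order of $\pi(G)$ on every graph. Finally, it would be interesting to know whether the logarithmic term and the quadratic loss persist when each value is independent of its non-neighbors jointly.

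\begin{thebibliography}{99}

\bibitem{AW26}
S.~Abdallah and D.~Wajc.
Price of ignorance in pairwise-independent prophet inequalities.
arXiv:2612.01408, 2026.

\bibitem{AAI26}
A.~AmaniHamedani, A.~Aouad, S.~I\c{s}{\i}k, T.~Kesselheim, and A.~Saberi.
Bayesian optimal stopping: Invincible prophets and achievable philosophers.
arXiv:2611.26829, 2026.

\bibitem{CO21}
Y.~Cai and A.~Oikonomou.
On simple mechanisms for dependent items.
In \emph{EC}, 2021.

\bibitem{CGLW21}
I.~Caragiannis, N.~Gravin, P.~Lu, and Z.~Wang.
Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching.
In \emph{WINE}, 2021.

\bibitem{CFJ26}
J.~Correa, M.~Fichtl, R.~Jlibene, R.~Laraki, V.~Livanos, K.~Schewior, and V.~Verdugo.
Threshold dynamics and correlated prophet inequalities.
arXiv:2607.09887, 2026.

\bibitem{DKP24}
S.~Dughmi, Y.~H. Kalayci, and N.~Patel.
Limitations of stochastic selection problems with pairwise independent priors.
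In \emph{STOC}, 2024.

\bibitem{GHKL24}
A.~Gupta, J.~Hu, G.~Kehne, and R.~Levin.
Pairwise-independent contention resolution.
In \emph{IPCO}, 2024. arXiv:2406.15876.

\bibitem{Hae79}
W.~Haemers.
On some problems of Lov\'asz concerning the Shannon capacity of a graph.
\emph{IEEE Transactions on Information Theory}, 25:231--232, 1979.

\bibitem{HK83}
T.~P. Hill and R.~P. Kertz.
Stop rule inequalities for uniformly bounded sequences of random variables.
\emph{Transactions of the American Mathematical Society}, 278:197--207, 1983.

\bibitem{HK92}
T.~P. Hill and R.~P. Kertz.
A survey of prophet inequalities in optimal stopping theory.
\emph{Contemporary Mathematics}, 125:191--207, 1992.

\bibitem{ISW20}
N.~Immorlica, S.~Singla, and B.~Waggoner.
Prophet inequalities with linear correlations and augmentations.
In \emph{EC}, 2020.

\bibitem{Jan04}
S.~Janson.
Large deviations for sums of partly dependent random variables.
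\emph{Random Structures \& Algorithms}, 24:234--248, 2004.

\bibitem{KS78}
U.~Krengel and L.~Sucheston.
On semiamarts, amarts, and processes with finite value.
In \emph{Probability on Banach Spaces}, pages 197--266. Dekker, 1978.

\bibitem{LPS24}
V.~Livanos, K.~Patton, and S.~Singla.
Improved mechanisms and prophet inequalities for graphical dependencies.
In \emph{EC}, 2024. arXiv:2406.05077.

\bibitem{Lov79}
L.~Lov\'asz.
On the Shannon capacity of a graph.
\emph{IEEE Transactions on Information Theory}, 25:1--7, 1979.

\bibitem{Myc55}
J.~Mycielski.
Sur le coloriage des graphes.
\emph{Colloquium Mathematicum}, 3:161--162, 1955.

\bibitem{Pee96}
R.~Peeters.
Orthogonal representations over finite fields and the chromatic number of graphs.
\emph{Combinatorica}, 16:417--431, 1996.

\bibitem{SC84}
E.~Samuel-Cahn.
Comparison of threshold stop rules and maximum for independent nonnegative random variables.
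\emph{Annals of Probability}, 12:1213--1216, 1984.

\bibitem{Tay92}
D.~E. Taylor.
\emph{The Geometry of the Classical Groups}.
Heldermann, 1992.

\bibitem{Tur41}
P.~Tur\'an.
On an extremal problem in graph theory (in Hungarian).
\emph{Matematikai \'es Fizikai Lapok}, 48:436--452, 1941.

\end{thebibliography}

\end{document}
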